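# Minimax rates for semi-supervised regression on unknown manifolds of small reach

Claude

*Autonomous unpublished manuscript*

## Abstract

We study semi-supervised regression of a $\beta$-Hölder function on an unknown $d$-dimensional manifold whose reach $\tau$ may shrink with the sample size. Suppose that $n$ of the $N$ points are labeled and that $\lambda=N\tau^d\gtrsim\log N$. We prove that, up to logarithmic factors in the second term, the minimax mean squared error is
$$n^{-\frac{2\beta}{2\beta+d}}+(n\lambda^2)^{-\frac{2}{2+d}}.$$
Enough unlabeled data therefore yields the finite-sample rate of $\mathbb R^d$ for every $\beta$, as conjectured by Goldberg et al. and previously proved for Lipschitz functions. However, the conjectured amount of unlabeled data, $\lambda\approx1$, is insufficient for every $\beta>1$. The upper bound assumes only a lower bound on the reach and on the mass of geodesic balls. It rests on a curvature-free comparison of functions that are smooth for two nearby Riemannian metrics, which we prove using symplectic topology. The lower bound holds for flat tori in a sufficiently large ambient dimension.

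## 1 Introduction

The manifold assumption is a standard explanation for the success of semi-supervised learning: unlabeled points reveal a low-dimensional manifold, along which the response is smooth. This explanation leads to two questions: (i) can a learner use the smoothness of the response as fully as in $\mathbb R^d$, however tightly the manifold is folded? and (ii) how many unlabeled points does this take?

On a fixed manifold, Bickel and Li (2007) and Lafferty and Wasserman (2007) showed that local regression attains the $d$-dimensional rate for twice differentiable functions with no unlabeled data. Sanz-Alonso and Yang (2022) and Rosa and Rousseau (2024) treated higher smoothness using graph Laplacians. The constants in these results depend on the manifold. They do not cover manifolds that bend on a scale finer than the spacing of the labeled points, which is where unlabeled data is known to help (Niyogi, 2013).

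For this regime, Goldberg et al. (2009, Section 2.1) conjectured that the rate $n^{-2\beta/(2\beta+d)}$ is attainable for $\beta$-Hölder functions. Their proposed condition is that the spacing of the unlabeled points be smaller than the radius of curvature and the branch separation of the manifold. The minimum of these two lengths is comparable to the reach $\tau$, so the condition reads $N\tau^d\gtrsim1$, up to logarithms. Moscovich, Jaffe and Nadler (2017) proved the conjecture for Lipschitz functions using geodesic kNN regression. Qiu, Yu and Lin (2024) extended this approach to responses in metric spaces.

Higher smoothness raises a new difficulty. The regression bandwidth is much larger than $\tau$, so a neighborhood of that size may have large curvature and many handles. It need not admit any coordinate chart. Geodesic distances can be estimated accurately (Arias-Castro and Chau, 2023; Aamari, Berenfeld and Levrard, 2023), but higher derivatives are not stable under small changes of the distances.

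In this paper we answer both questions for all $\beta>0$. The answer to (i) is positive, with constants that do not depend on $\tau$. For $\beta>1$, the answer to (ii) is
$$N\approx\tau^{-d}\,n^{\frac{d(\beta-1)}{2(2\beta+d)}},\tag{1}$$
up to logarithmic factors. With only the conjectured number of points, no method improves on the Lipschitz rate by more than logarithmic factors.

Section 2 describes the estimator. Section 3 states the results and proves the upper bound, whose main ingredient is Lemma 2. Section 4 proves the lower bound, using two constructions given in the supplementary material.

## 2 Semi-supervised learning with candidate manifolds

We are given $n\ge1$ labeled and $m$ unlabeled points in $\mathbb R^D$, with $N=n+m\ge3$. Let $\mathcal X$ consist of the unlabeled points and $\lfloor n/2\rfloor$ of the labeled ones, so that $|\mathcal X|\ge N/3$. Given a resolution $\Delta>0$, the estimator $\hat f$ is computed as follows.

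1. Call $(\mathcal M',f')$ a *candidate* if $\mathcal M'\supset\mathcal X$ is a closed smooth $d$-manifold of reach at least $\tau$, and $f'$ belongs to its Hölder class, defined below. Extend $f'$ to the $\tau/2$-neighborhood of $\mathcal M'$ by nearest-point projection, and by zero elsewhere. Let $\mathcal F$ be the set of all these extensions.
2. Greedily select a maximal subset $\mathcal F_0\subset\mathcal F$ in which any two functions differ by more than $\Delta$ at some point of $\mathcal X$.
3. Return the element of $\mathcal F_0$ with the least squared error on the remaining $\lceil n/2\rceil$ labeled points.

The set $\mathcal F_0$ is finite because the candidate functions are uniformly bounded. The use of interpolating manifolds follows Arias-Castro and Chau (2023), who applied it to distance estimation. Our task is to show that $\mathcal F_0$ is small, even though it represents the Hölder classes of all candidates at once.

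## 3 Statistical analysis on manifolds of small reach

### 3.1 Notation and prerequisites

Let $\ell=\lceil\beta\rceil-1$. For a closed Riemannian manifold $(\mathcal M,g)$, the Hölder class $\mathcal H(\mathcal M,g)$ consists of the smooth functions $f$ such that:

- $|\nabla^jf|\le L$ for $0\le j\le\ell$, where $\nabla$ is the covariant derivative;
- along every geodesic segment of length $t$, the tensor $\nabla^\ell f$ changes by at most $Lt^{\beta-\ell}$ under parallel transport.

No bound is placed on higher derivatives, and our results extend to uniform limits of such functions.

We assume that $\mathcal M\subset\mathbb R^D$ is a compact connected smooth $d$-manifold without boundary, of reach at least $\tau$. The points are drawn i.i.d. from a measure $\mu$ on $\mathcal M$. As in Moscovich et al. (2017), geodesic balls satisfy
$$\mu(B_x(t))\ge Qt^d\qquad\text{for all }x\in\mathcal M,\ t\le1.\tag{2}$$
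In particular, $\mathcal M$ has a $t$-dense subset of at most $Q^{-1}(2/t)^d$ points. The responses are $Y=f(X)+\mathcal N(0,\sigma^2)$, where $f\in\mathcal H(\mathcal M,g)$ and $g$ is the induced metric. The minimax risk is
$$\mathcal R=\inf_{\hat f}\sup_{\mathcal M,\mu,f}\mathbb E\int(\hat f-f)^2\,d\mu .$$
We write $\lambda=N\tau^d$. Constants $c,C$ depend only on $d,\beta,L,Q,\sigma$, and never on $\tau$ or $D$.

We use three facts about the reach (Federer, 1959; Niyogi, Smale and Weinberger, 2008). First, the reach is at least $\tau$ if and only if
$$\operatorname{dist}(y-x,T_x\mathcal M)\le|y-x|^2/(2\tau)\qquad\text{for all }x,y\in\mathcal M.\tag{3}$$
Second, geodesics then have curvature at most $1/\tau$ in $\mathbb R^D$. Third, the nearest-point projection $\pi$ is smooth on the open $\tau$-neighborhood of $\mathcal M$. Its differential is $d\pi_x=(I-A)^{-1}P$, where $P$ projects onto $T_{\pi(x)}\mathcal M$ and $\|A\|\le\operatorname{dist}(x,\mathcal M)/\tau$.

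We also need one result from symplectic topology. A smooth Hamiltonian $K_t(x,\xi)$ on $T^*\mathcal M$ moves the points $(x,\xi,z)$ of $T^*\mathcal M\times\mathbb R$ by
$$\dot x=\partial_\xi K,\qquad\dot\xi=-\partial_xK,\qquad\dot z=\xi\cdot\dot x-K.\tag{4}$$
This flow preserves the form $dz-\xi\cdot dx$. For compactly supported $K$, let $\Lambda_K$ be the image at time one of the zero section $\{(x,0,0):x\in\mathcal M\}$.

**Theorem A** (Sikorav, 1987; Chaperon, 1991; Viterbo, 1992; Théret, 1999). *Let $\mathcal M$ be a closed connected manifold. To each set $\Lambda$ of the form $\Lambda_K$ one can assign a function $S[\Lambda]:\mathcal M\to\mathbb R$, depending only on $\Lambda$, such that:*

*(i) for every $x$ there is a $\xi$ with $(x,\xi,S[\Lambda](x))\in\Lambda$;*

*(ii) $S[\Lambda_K]-S[\Lambda_{K'}]\le\int_0^1\max(K'_t-K_t)\,dt$.*

The function $S[\Lambda]$ is known as the *graph selector*. It is the fiberwise minimax value of a generating function of $\Lambda$; see also Oh (1997) and Cardin and Viterbo (2008).

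We will apply (ii) to concatenations of Hamiltonians without compact support. To do so, reparametrize time and multiply $K$ and $K'$ by a common cutoff with values in $[0,1]$ that equals one near all trajectories starting on the zero section. If these trajectories satisfy $|\xi|\le B$, it thus suffices to bound the positive part of $K'-K$ on $\{|\xi|\le B+1\}$.

### 3.2 Main results

**Theorem 1.** *Let $\beta>0$. If $\lambda\ge C\log N$, then for a suitable $\Delta$ the estimator of Section 2 satisfies*
$$\mathbb E\int(\hat f-f)^2d\mu\le Cn^{-\frac{2\beta}{2\beta+d}}+C\Big(\frac{\log^2N}{n\lambda^2}\Big)^{\frac2{2+d}}.$$

**Theorem 2.** *There are $D_0,Q_0,\tau_0>0$, depending only on $d$, such that if $D\ge D_0$, $Q\le Q_0$, $\tau\le\tau_0$ and $\lambda\ge1$, then*
$$\mathcal R\ge c\,n^{-\frac{2\beta}{2\beta+d}}+c\,(\log N)^{-C}(n\lambda^2)^{-\frac2{2+d}}.$$
*This holds even when $\mathcal M$ is known to be isometric to $\mathbb R^d/\mathbb Z^d$. If the density of $\mu$ is also required to lie in $[1/3,4]$, the bound holds with $(\log N)^{-C}$ replaced by $c_\eta N^{-\eta}$, for any $\eta>0$.*

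*Proof of Theorem 1.* The error is at most $4L^2$, so we may assume that $N$ is large. Let $r=(C_0\log N/N)^{1/d}$. By (2) and a union bound over an $r/2$-dense set, for large $C_0$ the sample $\mathcal X$ is geodesically $r$-dense in $\mathcal M$ with probability at least $1-1/N$. The complementary event contributes at most $4L^2/n$. We condition on such a sample and put
$$\varepsilon=(r/\tau)^2,\qquad\delta(h)=\varepsilon h+h^\beta.$$
The condition on $\lambda$ makes $\varepsilon$ smaller than any required constant.

Let $h$ be the largest power of two not exceeding $\min\{n^{-1/(2\beta+d)},(n\varepsilon^2)^{-1/(2+d)}\}$. Then $r/h\to0$ uniformly as $N\to\infty$. By Lemma 3 below, the choice $\Delta=C_2\delta(h)$ gives $\log|\mathcal F_0|\le Ch^{-d}$, and some $F^*\in\mathcal F_0$ satisfies $\sup_{\mathcal M}|F^*-f|\le C\delta(h)$.

For $F\in\mathcal F_0$, let $Z_F=(Y-F(X))^2-(Y-f(X))^2$. Set $t=1/(4\sigma^2+4L^2)$. Then
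$$\mathbb E[e^{-tZ_F}\mid X]\le e^{-t(F-f)^2(X)/2}\le1-t(F-f)^2(X)/4.$$
With $n'=\lceil n/2\rceil$ and norms in $L^2(\mu)$, it follows that
$$\mathbb E\exp\Big(\tfrac14tn'\|F-f\|^2-t\sum_{i=1}^{n'}Z_{F,i}\Big)\le1.$$
Sum over $F$, apply Jensen's inequality, and use $\sum_iZ_{\hat f,i}\le\sum_iZ_{F^*,i}$. This yields
$$\mathbb E\|\hat f-f\|^2\le4\|F^*-f\|^2+\frac{4\log|\mathcal F_0|}{tn'}\le C\Big(h^{2\beta}+\varepsilon^2h^2+\frac1{nh^d}\Big).$$
The right side is at most $Cn^{-2\beta/(2\beta+d)}+C(\varepsilon^d/n)^{2/(2+d)}$. Since $\varepsilon^d=(C_0\log N/\lambda)^2$, the theorem follows. ∎

*Remark 1.* Equating the two terms gives (1). For $\beta\le1$ the second term is never dominant, in agreement with Moscovich et al. (2017). For $\beta>1$ and polylogarithmic $\lambda$, the risk is at least $n^{-2/(2+d)}(\log N)^{-C}$, even when $N$ is a large power of $n$. The Lipschitz case is thus exactly where the conjectured sample size stops being sufficient.

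*Remark 2.* The theorems are information-theoretic, and we do not give an efficient implementation of $\hat f$. The lower bound uses densities that vary rapidly, as (2) permits. We do not determine the rate for smooth densities, in small codimension, or for manifolds with boundary.

We now prove the three lemmas behind Theorem 1. The first turns each candidate into a nearby metric on the true manifold. It is a version, with explicit dependence on $\tau$, of results of Arias-Castro and Chau (2023). The proof uses local convex hulls, as in Divol (2021).

**Lemma 1.** *Let $\mathcal X$ be $r$-dense in $\mathcal M$, with $r\le c\tau$. For every $F\in\mathcal F$ there is a metric $g'$ on $\mathcal M$ such that $F|_{\mathcal M}\in\mathcal H(\mathcal M,g')$ and $\big||v|_{g'}/|v|_g-1\big|\le C(r/\tau)^2$ for all tangent vectors $v\ne0$.*

*Proof.* Let $F=f'\circ\pi'$, where $\pi'$ is the projection onto the candidate $\mathcal M'$. Fix $x\in\mathcal M$ and let $X_i$ be the sample points within distance $4r$ of $x$.

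For each unit $v\in T_x\mathcal M$, some $X_i$ is within $r$ of $\exp_x(3rv)$, and hence satisfies $\langle v,X_i-x\rangle>0$. So $0$ lies in the convex hull of the tangential parts of the vectors $X_i-x$. By (3), the corresponding convex combination $p=\sum w_iX_i$ satisfies $|p-x|\le8r^2/\tau$.

The vector $p-\pi'(p)$ is normal to $\mathcal M'$, and $|X_i-\pi'(p)|\le16r$. Applying (3) to $\mathcal M'$ gives $|p-\pi'(p)|\le128r^2/\tau$. Thus every point of $\mathcal M$ is within $136r^2/\tau$ of $\mathcal M'$.

For a unit $v\in T_x\mathcal M$ we now have $\pi'(\exp_x(rv))-\pi'(x)=rv+O(r^2/\tau)$. By (3), $v$ is within $O(r/\tau)$ of $T_{\pi'(x)}\mathcal M'$, so $|d\pi'_xv|=1+O(r^2/\tau^2)$. Let $g'$ be the pullback by $\pi'|_{\mathcal M}$ of the metric of $\mathcal M'$. Then $\pi':(\mathcal M,g')\to\mathcal M'$ is a local isometry, and so $f'\circ\pi'\in\mathcal H(\mathcal M,g')$. ∎

The next lemma is the main step. Its constants involve neither the curvature nor the injectivity radius.

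**Lemma 2.** *There is $\rho=\rho(\beta)\in(0,1]$ with the following property. Let $g,g'$ be metrics on a closed connected $d$-manifold $\mathcal M$ whose lengths agree up to a factor $1+\varepsilon\le2$. Let $f\in\mathcal H(\mathcal M,g)$, $f'\in\mathcal H(\mathcal M,g')$ and $u=f-f'$. If $0<h\le1$ and $d_g(y,y')\le\rho h$, then*
$$|u(y)-u(y')|\le\tfrac12\|u\|_\infty+C(\varepsilon h+h^\beta).\tag{5}$$

When $g=g'$, one proves (5) by extending the geodesic from $y$ to $y'$ to length $h$ and noting that $u$ is nearly a polynomial along it. When $g\ne g'$, the two extensions may separate completely. We use the graph selector in their place. The idea that selectors make commutation relations stable under uniform perturbations comes from Cardin and Viterbo (2008).

*Proof.* For $\beta\le1$ the claim is immediate, so assume $\ell\ge1$. Let $G^t$ be the flow (4) of $H=|\xi|_g^2/2$, which is the geodesic flow. Let $V^t$ be the flow of $f$, namely
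$$V^t(x,\xi,z)=(x,\ \xi-t\,df(x),\ z-tf(x)).$$
The map $G^t$ preserves $|\xi|$, and $V^t$ changes it by at most $L|t|$. Hence all trajectories below stay in a region $|\xi|\le C$.

*Step 1: two words.* Consider the simply connected free nilpotent Lie group of step $2\ell+1$ whose Lie algebra has generators $\gamma,\nu$. By the Chow–Rashevskii theorem (Montgomery, 2002, Chapter 2), the products
$$e^{a_1\gamma}e^{b_1\nu}\cdots e^{a_p\gamma}e^{b_p\nu},\qquad\sum_i(|a_i|+|b_i|)\le\tfrac12,$$
fill a neighborhood of the identity. Hence, for some $\rho\in(0,1]$, the element $e^\nu e^{\rho\gamma}e^{-\nu}$ equals one of these products. Fix $\rho$ and the product, both depending only on $\ell$, and define
$$W_t=V^1G^{\rho t}V^{-1},\qquad\widetilde W_t=G^{a_1t}V^{b_1}\cdots G^{a_pt}V^{b_p}.$$
Define $W'_t$ and $\widetilde W'_t$ in the same way from $g'$ and $f'$.

Let $B=4+2L$. Given $\eta>0$, choose a smooth $\varphi$ with $|\varphi-Bd_g(y,\cdot)|\le\eta$ and $|d\varphi|_g\le B+1$. Let $\Lambda=\{(x,d\varphi(x),\varphi(x)):x\in\mathcal M\}$. This is the image of the zero section under the flow of $-\varphi$.

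*Step 2: the first word measures the increment of $f$.* We claim that
$$S[W_h\Lambda](y')=\min_x\Big\{\varphi(x)+f(x)+\frac{d_g(x,y')^2}{2\rho h}\Big\}-f(y').\tag{6}$$
Every point of $W_h\Lambda$ above $y'$ comes from a geodesic joining some $x$ to $y'$. Its $z$-coordinate is $\varphi(x)+f(x)+\text{length}^2/(2\rho h)-f(y')$. So Theorem A(i) gives the inequality $\ge$.

For the reverse inequality, fix $x$. Take a smooth vector field $w$ whose flow carries $x$ to $y'$ in time $\rho h$, along a minimizing geodesic at constant speed. In the word $W_h$, replace $H$ by the smaller Hamiltonian $\xi\cdot w-|w|^2/2$. By Theorem A(ii) this can only increase the selector. The new flow satisfies $\dot x=w$ and $\dot z=|w|^2/2$, so the resulting set has exactly one point above $y'$. Its $z$-coordinate is the expression in (6) evaluated at $x$. This proves (6).

By the choice of $B$, the minimum in (6) is attained at $x=y$ when $\varphi$ is replaced by $Bd_g(y,\cdot)$. The same holds for $g'$ and $f'$. Since $|d_g(y,y')^2-d_{g'}(y,y')^2|\le3\varepsilon(\rho h)^2$, we obtain
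$$\big|S[W_h\Lambda](y')-S[W'_h\Lambda](y')-u(y)+u(y')\big|\le2\varepsilon h+2\eta.\tag{7}$$

*Step 3: the second word depends weakly on $f$.* On $\{|\xi|\le C\}$ we have $|H-H'|\le C\varepsilon$. Applying Theorem A(ii) in both directions gives
$$\|S[\widetilde W_h\Lambda]-S[\widetilde W'_h\Lambda]\|_\infty\le\sum_i|b_i|\,\|u\|_\infty+C\varepsilon h\le\tfrac12\|u\|_\infty+C\varepsilon h.\tag{8}$$

*Step 4: the two words have close selectors.* Let $\Psi_t=\widetilde W_tW_t^{-1}$. This is a word in letters $G^{at}$ and $V^b$. The exponents $b$ sum to zero, so $\Psi_0$ is the identity. Each letter preserves $dz-\xi\cdot dx$. By the chain rule, $\Psi_t$ is therefore the flow (4) of the Hamiltonian $K_t$ given by
$$K_t\circ\Psi_t=\xi\cdot\partial_tx-\partial_tz=\sum a\,H\circ\Phi_t.\tag{9}$$
Here $(x,\xi,z)$ are the components of $\Psi_t$. The sum runs over the letters $G^{at}$, and $\Phi_t$ is the part of the word applied before that letter. We bound (9) by comparing two expansions in $t$.

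The first expansion has constants that may depend on $\mathcal M$ and $f$. Consider functions that are polynomial in $(\xi,z)$. The derivative $\partial_G$ along $G^t$ raises the degree by at most one, and the derivative $\partial_V$ along $V^t$ lowers it. For such a function $A$, the Taylor series in $t$ of $A\circ\Psi_t$ is obtained by applying to $A$ the product of the series $e^{at\partial_G}$ and $e^{b\partial_V}$.

By Step 1, this product equals $1$ plus monomials of length at least $2\ell+2$. If such a monomial has $j\le\ell$ factors $\partial_G$, then it has at least $j+2$ factors $\partial_V$, and so it annihilates every $A$ of degree at most one. These functions include local coordinates. Hence $\Psi_t=\mathrm{id}+O(t^{\ell+1})$, and at each point
$$K_t\circ\Psi_t=O(t^\ell).\tag{10}$$

The second expansion is uniform. Say that a function has *order $k\ge1$* if it is a fixed linear combination of complete contractions of copies of $\xi,\nabla f,\dots,\nabla^kf$. The function $H$ has order one. The operator $\partial_V$ replaces a copy of $\xi$ by $-\nabla f$, so composition with $V^b$ preserves the order. Since $\xi$ is parallel along geodesics, $\partial_G$ differentiates one of the tensors $\nabla^jf$ in the direction $\xi$. It raises the order by one, and no curvature term appears.

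If $A$ has order $k\le\ell$, Taylor's formula along a geodesic and the Hölder condition give
$$A\circ G^{at}=\sum_{i=0}^{\ell-k}\frac{(at)^i}{i!}\partial_G^iA+O(t^{\beta-k}).$$
For $0\le t\le1$ and $|\xi|\le C$, the constant here depends only on $d,\beta,L$. Applying this letter by letter to each term of (9) yields
$$K_t\circ\Psi_t=\sum_{j=0}^{\ell-1}t^jA_j+O(t^{\beta-1}),$$
where $A_j$ has order $j+1$ and the remainder is uniform in the same sense. Since $\beta-1>\ell-1$, Eq. (10) forces every $A_j$ to vanish. Thus $|K_t|\le Ct^{\beta-1}$ on $\{|\xi|\le C\}$.

The flow $\Psi_t$, $0\le t\le h$, carries $W_h\Lambda$ to $\widetilde W_h\Lambda$. Comparing it with the flow of the zero Hamiltonian in Theorem A(ii) gives
$$\|S[\widetilde W_h\Lambda]-S[W_h\Lambda]\|_\infty\le Ch^\beta.\tag{11}$$
The same bound holds for $g'$ and $f'$. Combining (7), (8) and (11) and letting $\eta\to0$ proves (5). ∎

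**Lemma 3.** *Let $\mathcal X$ be $r$-dense in $\mathcal M$, with $r\le c\tau$, and let $h=2^{-j}\le1$ satisfy $r\le\rho h/2$. There is a constant $C_2$ such that for $\Delta=C_2\delta(h)$,*
$$\log|\mathcal F_0|\le Ch^{-d},\qquad\min_{F\in\mathcal F_0}\sup_{\mathcal M}|F-f|\le C\delta(h).$$

*Proof.* Let $t\le1$ and let $Z$ be $\rho t/2$-dense in $\mathcal M$. By Lemmas 1 and 2, all $F,F'\in\mathcal F$ satisfy
$$\sup_{\mathcal M}|F-F'|\le2\max_Z|F-F'|+C_1\delta(t).\tag{12}$$
Let $C_2=\max\{2L,C_1+2\}$. We show by induction on $i$ that $\mathcal F$ can be partitioned into at most $\exp(C2^{id})$ sets of diameter at most $C_2\delta(2^{-i})$ in $L^\infty(\mathcal M)$. For $i=0$ one set suffices.

For the induction step, let $t=2^{-i}$ and choose $Z$ with $|Z|\le C2^{id}$. Within a set of the previous partition, the values at each point of $Z$ lie in an interval of length $C_2\delta(2t)\le C\delta(t)$. Cut each such interval into boundedly many pieces of length at most $\delta(t)$. This splits the set into at most $C^{|Z|}$ parts, which have the required diameter by (12). The logarithms of these counts form a geometric series, which completes the induction.

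At level $j$, each part contains at most one element of $\mathcal F_0$. This proves the first bound. The true pair $(\mathcal M,f)$ is a candidate, so by maximality some $F\in\mathcal F_0$ is within $\Delta$ of $f$ on $\mathcal X$. Eq. (12) with $Z=\mathcal X$ and $t=h$ proves the second bound. ∎

## 4 Lower bound by wrinkled tori

We construct embeddings of the flat torus in which fine wrinkles displace the intrinsic coordinates. A sample point reveals the local stretching of the torus, but not the displacement itself. The displacement could still be estimated by averaging the stretching over many points. We prevent this by correlating the sampling density with the wrinkles.

### 4.1 Two constructions

Let $\mathbb T=\mathbb R^d/\mathbb Z^d$ and $w=1/J$, with $J$ even. Divide $\mathbb T$ into cells $w(i+[0,1)^d)$ and assign a *height* $z_i$ to each index $i$. Fix a smooth $\chi\ge0$, compactly supported in $(-1,1)^d$, whose integer translates sum to one. The *local differences* at cell $i$ are
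$$\partial_iz=(z_j-z_i)_{|j-i|_\infty\le2}.$$

**Lemma 4.** *There are $c_0,\tau_0,D_0$, depending only on $d$, with the following property. Let $w\le\tau\le\tau_0$ and $\kappa=c_0(w/\tau)^2$. Suppose that $|z_i-z_j|\le1$ whenever $|i-j|_\infty\le1$, and put*
$$v_z(x)=\kappa w\sum_iz_i\,\chi(x/w-i).$$
*Then $|\nabla v_z|\le1/2$, and there is a smooth embedding $E_z:\mathbb T\to\mathbb R^{D_0}$ such that:*

*(i) its image has reach at least $\tau$;*

*(ii) $E_z(x)\mapsto x+v_z(x)e_1$ is an isometry from the image onto $\mathbb T$;*

*(iii) for $x$ in cell $i$, the point $E_z(x)$ depends on $z$ only through $\partial_iz$.*

For the second lemma, let $I\subset\mathbb Z^d$ have at most $N^2$ elements and let $I^\circ\subset I$. Given intensities $(s_i)_{i\in I}$ and heights $z$, the *observation* consists of independent counts $n_i\sim\mathrm{Poisson}(s_i)$, together with $\partial_iz$ for every cell with $n_i\ge1$. Let $T=4\log N$. We use two choices of parameters, with sufficiently small constants:

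(a) $a\le c/\log^3N$, $\ \Gamma=1/a$, $\ \theta=c/\log^2N$;

(b) $a\le N^{-\eta}$, $\ \Gamma=2$, $\ \theta=c_\eta$, for a fixed $\eta\in(0,1/2]$.

**Lemma 5.** *Let $N$ be large. Let $\psi:\mathbb Z^d\to\mathbb R$ vanish outside $I^\circ$ and satisfy $|\psi_i-\psi_j|\le\theta|i-j|_\infty$. In both cases (a) and (b) there are priors $\Pi_0,\Pi_1$ on $(s,z)$ such that:*

*(i) $s_i\in[a,\Gamma a]$, and $z=0$ outside $I^\circ$;*

*(ii) $\Pi_\omega(|z_j-\omega\psi_j|>T)\le CN^{-4}$ for every $j$ and $\omega\in\{0,1\}$;*

*(iii) the two laws of the observation are within $1/N$ in total variation.*

Both lemmas are proved in the supplementary material. In case (b), constants may also depend on $\eta$.

### 4.2 Proof of Theorem 2

The first term is the classical lower bound (Stone, 1982), applied to the known torus $E_0(\mathbb T)$ with the uniform measure. It also covers bounded $N$, so we assume that $N$ is large.

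Let $J$ be the smallest even integer for which $a=100Nw^d$ satisfies (a), or respectively (b). Then $J^d\le N^2$, $w\le\tau$ and $\kappa^d\asymp(a/\lambda)^2$. Since $\eta$ is arbitrary, both claims follow from
$$\mathcal R\ge c\,\theta^2T^{-2}\Gamma^{-3}(\kappa^d/n)^{\frac2{2+d}}.\tag{13}$$
If $n\kappa^2<1$, the right side is at most $c/n$, and (13) follows from the first term. So assume $n\kappa^2\ge1$.

*The prior.* Let $H$ be the largest multiple of $w$ not exceeding $c_2\Gamma^{-1/d}(n\kappa^2)^{-1/(2+d)}$, where $c_2$ is a small constant. Note that $H/w\ge cN^{1/d-1/(2+d)}$. Inside $[1/4,3/4]^d$ choose disjoint cubical *blocks* of side $H$, made of cells, with total volume between $c/\Gamma$ and $1/\Gamma$.

In a block $I$, let $I^\circ$ be the set of indices at $\ell^\infty$-distance at least 3 from the complement of $I$, and set
$$\psi_j=\theta\min\{\operatorname{dist}_\infty(j,\mathbb Z^d\setminus I^\circ),\ H/(4w)\}.$$
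Independently for each block $b$, draw a fair bit $\omega_b$ and then draw $(s,z)$ from $\Pi_{\omega_b}$. Outside the blocks set $s_i=a$ and $z_i=0$. The total intensity lies in $[100N,200N]$.

Let $\mathcal G$ be the event that $|z_j-\omega_b\psi_j|\le T$ throughout every block. It has probability at least $1-1/N$. Write $v=v_{z/(3T)}$. On $\mathcal G$, Lemma 4 applies to the heights $z/(3T)$ and gives an embedding $E$.

Put $\delta=\kappa\theta H/(12T)$, and call the central cube of side $H/4$ in a block its *core*. On $\mathcal G$, for large $N$,
$$|v|\le2\delta\ \text{ everywhere},\qquad|v-\omega_b\delta|\le\delta/4\ \text{ on the core of }b.\tag{14}$$
Fix a smooth 1-periodic function $F$ with $F(t)=c_1t$ on $[1/8,7/8]$, where $c_1>0$ is so small that $x\mapsto F(x_1)$ is in the Hölder class of $\mathbb T$. Set
$$\mathcal M=E(\mathbb T),\qquad f(E(x))=F(x_1+v(x))=F(x_1)+c_1v(x).$$
Spread the mass $s_i$ uniformly over cell $i$, normalize, and push forward by $E$ to obtain $\mu$. Its density on $\mathcal M$ lies in $[1/3,2\Gamma]$, so (2) holds with $Q_0=d^{-d/2}/3$. Thus on $\mathcal G$ the triple $(\mathcal M,\mu,f)$ belongs to the model.

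*A more informative experiment.* Draw a Poisson process on $\mathbb T$ with these cell intensities. Label each point independently with probability $n/(2N)$, giving it the response $F(x_1)+c_1v(x)+\mathcal N(0,\sigma^2)$. The data $\mathcal D$ consist of the points, the responses, and the local differences at all occupied cells.

Fix a block $b$, and let $\mathbb P_0,\mathbb P_1$ be the laws of $\mathcal D$ given $\omega_b=0,1$. The data outside $b$ are independent of $\omega_b$ and of the data inside $b$. Suppose we delete the term $c_1v$ from the responses inside $b$. Given $(s,z)$ satisfying (14), the Kullback–Leibler divergence caused by this change is at most
$$C\Gamma nH^d\delta^2\le Cc_2^{d+2}.$$
For small $c_2$, the change therefore moves each $\mathbb P_\omega$ by at most $1/10+1/N$ in total variation. After the change, the data inside $b$ are a fixed randomized function of the observation in Lemma 5. Hence $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le1/4$.

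*From estimation to testing.* Let $\mathcal A$ be the event that there are at least $n$ labeled points, and between $N$ and $2000N$ unlabeled points. On $\mathcal A$, select at random $n$ labeled points, $m$ unlabeled points, and one further unlabeled point $x^*$. Given $(s,z)$ in $\mathcal G$, their images under $E$ are i.i.d. from $\mu$. By Lemma 4(iii), these images can be computed from $\mathcal D$.

Train any estimator $\hat f$ on the first $n+m$ images. Guess that the bit of the block containing $x^*$ equals one if
$$\hat f(E(x^*))-F(x_1^*)>c_1\delta/2.$$
Extend this rule arbitrarily to data that cannot arise on $\mathcal G$. By (14), on $\mathcal G$ a wrong guess with $x^*$ in a core implies a squared error of at least $(c_1\delta/4)^2$.

Let $p=(H/4)^d$, so that $Np\ge1$. Let $\mathcal A_b\subset\mathcal A$ be the event that, in addition, the core of $b$ contains at least $Np$ unlabeled points. Each of the three lower bounds on counts fails with probability at most $0.03$, by Chebyshev's inequality. The upper bound fails with probability at most $0.1$, by Markov's inequality. So $\mathbb P_0(\mathcal A_b)\ge3/4$.

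On $\mathcal A_b$, the point $x^*$ is in the core of $b$ with conditional probability at least $p/2000$. Therefore
$$\Pr[\mathcal A,\ x^*\in\text{core of }b,\ \text{wrong guess}]\ge\frac p{4000}\int_{\mathcal A_b}\min(d\mathbb P_0,d\mathbb P_1)\ge\frac p{8000}.$$
Summing over the blocks and subtracting $\Pr[\mathcal G^c]\le1/N$ gives $\mathcal R\ge c\delta^2/\Gamma$. This implies (13). ∎

# Supplementary Material

## A Proof of Lemma 4

Put $y=x/w$ and $V(y)=\sum_iz_i\chi(y-i)$. On the support of $\chi(\cdot-i)$,
$$dV=\sum_{|j-i|_\infty\le1}(z_j-z_i)\,d\chi(y-j).\tag{A.1}$$
Hence $|\nabla v_z|\le C\kappa\le1/2$ for small $c_0$, and $x\mapsto x+v_z(x)e_1$ is a diffeomorphism of $\mathbb T$. The pullback of the flat metric by this map has matrix $I+\kappa\Sigma(y)$, where $\Sigma=2\,dy_1\,dV+\kappa\,dV^2$. All products of differentials are symmetric.

Any smooth symmetric tensor compactly supported in $(-1,1)^d$ is a finite sum of terms $b\,dl^2$, with $l$ linear and $b$ compactly supported in that cube. Moreover,
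$$b\,dl^2=d(bl)\,dl-\tfrac12\,db\,d(l^2),$$
and we may cut off $l$ and $l^2$ away from the support of $b$. Multiplying $\Sigma$ by $\sum_i\chi(y-i)=1$ and using (A.1), we obtain
$$\Sigma=\sum_i\sum_\alpha2c_{i\alpha}\,dA_\alpha(y-i)\,dB_\alpha(y-i).$$
Here $A_\alpha,B_\alpha$ form a fixed finite list of smooth functions compactly supported in $(-1,1)^d$. Each coefficient $c_{i\alpha}\in[-1,1]$ is either a difference $z_j-z_i$ with $|j-i|_\infty\le1$, or $\kappa$ times a product of two such differences.

For each $\alpha$ and each parity class in $(\mathbb Z/2)^d$, define two coordinates by summing, over all $i$ in the class, the pairs
$$\Big(A_\alpha+c_{i\alpha}B_\alpha,\ \sqrt{1-c_{i\alpha}^2}\,B_\alpha\Big)(y-i).$$
The summands have disjoint supports. Each induces the tensor $dA_\alpha^2+2c_{i\alpha}\,dA_\alpha dB_\alpha+dB_\alpha^2$. Together, these coordinates form a map $U_z$ that induces $\Sigma+\Sigma_0$, where $\Sigma_0$ is $2\mathbb Z^d$-periodic and does not depend on $z$.

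Choose a constant $\Lambda$ such that $\Lambda I-\Sigma_0$ is positive definite. By Nash (1956), every smooth metric on a torus is induced by a smooth map into a Euclidean space. So some fixed $2\mathbb Z^d$-periodic map $U$ induces $\Lambda I-\Sigma_0$. Let $E^0(x)=(2\pi)^{-1}(\cos2\pi x_k,\sin2\pi x_k)_{k\le d}$, and define
$$E_z(x)=\Big(\sqrt{1-\Lambda\kappa}\,E^0(x),\ \sqrt\kappa\,w\,U_z(x/w),\ \sqrt\kappa\,w\,U(x/w)\Big).$$
This map induces $I+\kappa\Sigma$, which proves (ii). On cell $i$, only the coefficients with index in $i+\{0,1\}^d$ are involved, which proves (iii).

The first component gives $|E_z(x)-E_z(x')|\ge c\,d_{\mathbb T}(x,x')$. The second derivatives of $E_z$ are at most $C(1+\sqrt{c_0}/\tau)$. By Taylor's formula, (3) holds once $c_0$ and $\tau_0$ are small. This proves (i). ∎

## B Proof of Lemma 5

The argument adapts moment matching for Poisson mixtures, as used for support size estimation by Wu and Yang (2019), to dependent cells.

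### B.1 Local likelihood ratios

Let $P_\omega$ be the law of $z=\omega\psi+\zeta$, where the $\zeta_j$ are i.i.d. with density $e^{-|x|}/2$ for $j\in I^\circ$, and are zero elsewhere. For $A\subset I$, let $L_A$ be the density of $P_0$ with respect to $P_1$ on the $\sigma$-field generated by $(\partial_iz)_{i\in A}$. Each $L_A$ has mean one under $P_1$.

Call two cells *adjacent* if $|i-i'|_\infty\le4$. Nonadjacent cells involve disjoint sets of heights, so $L_A$ factors over the connected components of $A$. The number of connected sets of size $j$ that contain a given cell is at most $(e9^d)^j$.

A connected set of $j$ cells involves at most $5^dj$ heights, whose indices form a set of diameter at most $4j$. If one of these indices lies outside $I^\circ$, then $|\psi|\le4j\theta$ on all of them. Otherwise, the same bound holds after subtracting a constant from $\psi$, which does not affect the differences. The logarithm of the Laplace density is 1-Lipschitz, so
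$$|\log L_A|\le4\cdot5^d|A|^2\theta.\tag{B.1}$$

In each case we choose an integer $k$, a probability measure $\nu$ on $[a,\Gamma a]$, and a function $t$ such that
$$\int(1-t(s))\,e^{-s}s^j\,d\nu(s)=0,\qquad1\le j\le k.\tag{B.2}$$
We take $\Pi_0=\nu^I\times P_0$, which satisfies (i) and (ii).

### B.2 Case (a)

Let $k=\lceil10\log N\rceil$. Let $p_0,\dots,p_k$ be the Lagrange basis polynomials for the nodes $x_j=j^2/k^2$, $0\le j\le k$. Since $a<x_1$, for $j\ge1$ we have
$$|p_j(a)|\le\frac a{x_j}\prod_{1\le i\le k,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac a{x_j}\cdot\frac{2(k!)^2}{(k-j)!\,(k+j)!}\le\frac{2a}{x_j}.$$
Put $g_j=p_j(a)e^{x_j-a}$, so that $\sum_{j\ge1}|g_j|\le9ak^2$. Define
$$\nu\propto\delta_a+10k\sum_{j\ge1}|g_j|\delta_{x_j},\qquad t(a)=0,\qquad t(x_j)=1+\frac{\operatorname{sign}g_j}{10k}.$$
Then $(1-t)\nu$ is proportional to $\delta_a-\sum_{j\ge1}g_j\delta_{x_j}$. So (B.2) is the interpolation formula for the monomials $s,\dots,s^k$.

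Call a cell *dense* if $s_i\ne a$. This has probability $q\le90ak^3$, which we make smaller than $(4e9^d)^{-1}$. Consider the signed measure $\widetilde\Pi=Z\cdot(\nu^I\times P_1)$, where
$$Z(s,z)=\sum_{B\subset I}L_B(z)\prod_{i\in B}t(s_i)\prod_{i\in I\setminus B}(1-t(s_i)).$$
Fix counts $n_i\le k$ with support $S$, and integrate their Poisson probabilities against $\widetilde\Pi$. By (B.2), only the terms with $B\supset S$ survive. For each such $B$, the differences $(\partial_iz)_{i\in S}$ have the same law under $L_BP_1$ as under $P_0$. Summing over $B$ shows that $\widetilde\Pi$ and $\Pi_0$ induce the same measure on observations with all counts at most $k$. The remaining observations have $\Pi_0$-probability at most $N^2/(k+1)!$.

It remains to approximate $\widetilde\Pi$ by a probability measure. Since $t(a)=0$, we have $Z=\prod_KZ_K$, where $K$ runs over the connected components of the dense cells, and $Z_K$ is the same sum with $I$ replaced by $K$. Given $s$, these factors are independent with mean one under $P_1$.

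The coefficients of the $L_B$ in $Z_K$ sum to one, and their absolute values sum to at most $(1+1/(5k))^{|K|}$. If $|K|\le k$, then (B.1) and the choice of $\theta$ give $|L_B-1|\le1/4$. Hence $Z_K\in[1/2,3/2]$. For larger components we use the bound $\int|Z_K|\,dP_1\le2^{|K|}$.

Define $\Pi_1$ by deleting from $Z$ the factors with $|K|>k$. This is a probability measure. Under it, each $z_j$ has density at most $3/2$ with respect to its law under $P_1$, which gives (ii). Summing over the nonempty families of disjoint large connected sets of dense cells, we get
$$\|\Pi_1-\widetilde\Pi\|\le2\Big(\prod_{K\text{ connected},\ |K|>k}\big(1+(2q)^{|K|}\big)-1\Big)\le4N^22^{-k}.$$
The total variation in (iii) is therefore at most $N^2/(k+1)!+4N^22^{-k}\le1/N$.

### B.3 Case (b)

Let $k=\lceil4/\eta\rceil$ and let $\nu$ be uniform on $[a,2a]$. Choose a polynomial $p$ such that $\int_1^2p(x)x^jdx$ equals one for $j=0$ and zero for $1\le j\le k$. The function
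$$t(s)=1-e^sp(s/a)\int e^{-s'}d\nu(s')$$
is bounded by a constant $C_k$. It satisfies (B.2), and also $\int t(s)e^{-s}d\nu(s)=0$.

Let $W_A=\sum_{B\subset A}(-1)^{|A\setminus B|}L_B$. Then $W_A$ factors over components, has $P_1$-mean zero for $A\ne\emptyset$, and satisfies $\sum_{A\subset S}W_A=L_S$. By (B.1), $|W_A|\le C_k\theta$ when $1\le|A|\le k$. For $I'\subset I$, put
$$Z_{I'}=\sum_Au_A,\qquad u_A=W_A(z)\prod_{i\in A}t(s_i),$$
where the sum runs over the sets $A\subset I'$ whose components all have size at most $k$.

We prove positivity by the induction of Dobrushin (1996). The claim is that $Z_{I'}/Z_{I'\setminus i}\in[1/2,3/2]$ for every $i\in I'$. Write $\bar K$ for a set $K$ together with its neighbors. Then
$$Z_{I'}=Z_{I'\setminus i}+\sum_Ku_KZ_{I'\setminus\bar K},$$
where $K\subset I'$ is connected, contains $i$, and has size at most $k$. By induction on $|I'|$, we have $0<Z_{I'\setminus\bar K}\le2^{9^dk}Z_{I'\setminus i}$. The claim follows once $\theta$ is small in terms of $k$ and $d$.

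Hence $\Pi_1=Z_I\cdot(\nu^I\times P_1)$ is a probability measure. Removing from $I$ the at most $5^d$ cells that involve $z_j$ changes $Z_I$ by a bounded factor, and leaves a probability density that does not depend on $z_j$. This gives (ii).

Finally, fix counts $n_i\le k$ whose support $S$ has components of size at most $k$. Integrate $Z_I$, multiplied by the Poisson probabilities of these counts, against $\nu^I$. The terms with $A\not\subset S$ vanish because $\int t\,e^{-s}d\nu=0$. By (B.2), the other terms sum to $L_S$ times the $\Pi_0$-probability of the counts. So the two laws agree on all such observations. The remaining observations have $\Pi_0$-probability at most $C_kN^2(2a)^{k+1}\le1/N$, which proves (iii). ∎

## References

Aamari, E., Berenfeld, C. and Levrard, C. (2023). Optimal reach estimation and metric learning. *Annals of Statistics* 51.

Arias-Castro, E. and Chau, P. A. (2023). Minimax estimation of distances on a surface and minimax manifold learning in the isometric-to-convex setting. *Information and Inference*. arXiv:2011.12478.

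Bickel, P. J. and Li, B. (2007). Local polynomial regression on unknown manifolds. *IMS Lecture Notes–Monograph Series* 54.

Cardin, F. and Viterbo, C. (2008). Commuting Hamiltonians and Hamilton–Jacobi multi-time equations. *Duke Mathematical Journal* 144.

Chaperon, M. (1991). Lois de conservation et géométrie symplectique. *C. R. Acad. Sci. Paris* 312.

Divol, V. (2021). Minimax adaptive estimation in manifold inference. *Electronic Journal of Statistics* 15.

Dobrushin, R. L. (1996). Estimates of semi-invariants for the Ising model at low temperatures. *AMS Translations, Series 2*, 177.

Federer, H. (1959). Curvature measures. *Transactions of the AMS* 93.

Goldberg, A., Zhu, X., Singh, A., Xu, Z. and Nowak, R. (2009). Multi-manifold semi-supervised learning. *AISTATS*.

Lafferty, J. and Wasserman, L. (2007). Statistical analysis of semi-supervised regression. *NIPS*.

Montgomery, R. (2002). *A Tour of Subriemannian Geometries, Their Geodesics and Applications*. AMS.

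Moscovich, A., Jaffe, A. and Nadler, B. (2017). Minimax-optimal semi-supervised regression on unknown manifolds. *AISTATS*. arXiv:1611.02221.

Nash, J. (1956). The imbedding problem for Riemannian manifolds. *Annals of Mathematics* 63.

Niyogi, P. (2013). Manifold regularization and semi-supervised learning: some theoretical analyses. *JMLR* 14.

Niyogi, P., Smale, S. and Weinberger, S. (2008). Finding the homology of submanifolds with high confidence from random samples. *Discrete & Computational Geometry* 39.

Oh, Y.-G. (1997). Symplectic topology as the geometry of action functional, I. *Journal of Differential Geometry* 46.

Qiu, R., Yu, Z. and Lin, Z. (2024). Semi-supervised Fréchet regression. arXiv:2404.10444.

Rosa, P. and Rousseau, J. (2024). Nonparametric regression on random geometric graphs sampled from submanifolds. arXiv:2405.20909.

Sanz-Alonso, D. and Yang, R. (2022). Unlabeled data help in graph-based semi-supervised learning: a Bayesian nonparametrics perspective. *JMLR* 23.

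Sikorav, J.-C. (1987). Problèmes d'intersections et de points fixes en géométrie hamiltonienne. *Commentarii Mathematici Helvetici* 62.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics* 10.

Théret, D. (1999). A complete proof of Viterbo's uniqueness theorem on generating functions. *Topology and its Applications* 96.

Viterbo, C. (1992). Symplectic topology as the geometry of generating functions. *Mathematische Annalen* 292.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics* 47.
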